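\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}

\begin{document}

\title{\textsc{Conditional Dominance in Finite Games with Unawareness: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schipper (2026) characterized strong rationalizability, level by level, by iterated conditional strict dominance. The setting is that of finite dynamic games with unawareness and perfect recall, in which the information set at a node lies in the same or a less expressive tree. We give a short proof of this theorem. A single pass through a player's information sets constructs a belief system together with a best reply to it. No auxiliary solution concept is needed, and the only outside result used is the duality between dominance and best replies in matrix games. A variant of the pass yields the characterization of prudent rationalizability by iterated conditional weak dominance.

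\bigskip
\noindent\textbf{Keywords:} Unawareness, strong rationalizability, prudent rationalizability, conditional dominance.

\medskip
\noindent\textbf{JEL-Classifications:} C72, D83.
\end{abstract}

\section{Introduction}

In a dynamic game with unawareness, players may conceive of different game trees, and their conceptions may change as play proceeds. Heifetz, Meier, and Schipper (2013) developed a model of such games and extended to it strong (or extensive-form) rationalizability, which is due to Pearce (1984) and Battigalli (1997). In standard games this concept can be computed by iterated conditional strict dominance (Shimoji and Watson, 1998). The main theorem of Schipper (2026, Theorem 1) states that the same is true under unawareness, at every level of the two procedures.\footnote{The 2023 version of that paper is by Meier and Schipper. We follow the version of April 28, 2026.} This paper gives a simpler proof.

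Rationalizability seems to ask for more than undominatedness in two respects. Beliefs at different information sets must be related by conditioning, whereas dominance is tested at one information set at a time. Moreover, a rational strategy must be optimal among \emph{all} strategies that allow for an information set, whereas dominance compares it only with \emph{surviving} ones. For standard games, Shimoji and Watson (1998) show that conditioning is immaterial, and Battigalli (1997) shows that Pearce's reduction procedure agrees with a definition by nested sets of beliefs; see also Battigalli and Prestipino (2013). Under unawareness, Schipper (2026) introduces an auxiliary solution concept without conditioning. One induction on levels ties it to dominance. A second, which contains a recursive construction and a further induction on information sets, ties it to strong rationalizability.

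We treat both differences at once. Starting from an undominated strategy, we visit each of the player's information sets in turn. Where possible, we obtain her belief by conditioning. Elsewhere, we give her a belief against which the original strategy is best among the survivors, and we \emph{improve the strategy} if it is not optimal. By construction, the outcome is rationalizable at the next level. It is therefore a survivor itself, so it cannot have improved on the original. The proof consists of this pass and one induction on levels.

The ingredients have a history. The rule for constructing beliefs is standard and appears in Schipper (2026, proof of Lemma 2). That an unconstrained best reply must itself be a survivor is a familiar argument from static games, and its dynamic counterpart is the subject of the two papers by Battigalli just cited. Our contribution is to revise strategy and beliefs in the same pass, in an order suited to unawareness. This makes the intermediate equivalences unnecessary, and we invoke none of them. It also supplies two steps that are not spelled out in Schipper's proof. One is the passage from optimality among survivors to unconstrained optimality. The other is that the survivors in a partial game are exactly the restrictions of survivors in the whole game.

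We keep the generality of the original theorem: any finite number of players, imperfect information, simultaneous moves, and awareness that changes during play. Two conventions of the model are made explicit. Information sets lie in weakly less expressive trees, and each of them can be reached, so that belief systems exist. In the same setting, a variant of the pass proves Schipper's Theorem 2 on the prudent rationalizability of Heifetz, Meier, and Schipper (2021). We do not treat iterated admissibility, for which see Schipper (2026, Section 6) and De Vito (2025).

Section~\ref{example} illustrates the main difficulty, and Section~\ref{model} sets up the model. Sections~\ref{strong} and~\ref{prudent} state the two characterizations. The appendices contain the properties of information sets and the proofs.

\section{Introductory Example\label{example}}

The difficulty is already present with a single tree. Rowena either stays out ($O$), which gives her 2 and Colin 0, or goes in ($I$). In the latter case they play the following simultaneous-move game, with Rowena choosing the row:
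\[
\begin{array}{c|cc}
 & B & S \\ \hline
B & 3,0 & 0,1 \\
S & 0,0 & 1,1
\end{array}
\]
Let $h$ be Rowena's information set after $I$. The first round eliminates her strategy $IS$, which is dominated at the root by staying out. It also eliminates Colin's strategy $B$, which is dominated conditional on $I$.

In the second round, $IB$ is Rowena's only surviving strategy that allows for $h$. Hence it is undominated at $h$. Yet it is not rational there, because she must now expect $S$. The strategy that beats it at $h$ has already been removed. Thus rationality at an information set does not follow from undominatedness at that set alone.\footnote{Case (iii) in the proof of Lemma 1 of Schipper (2026) makes this inference. Its conclusion is correct for strategies that are undominated at every information set, but this requires an argument linking different information sets.}

Still, $IB$ is eliminated in the second round, because it is dominated at the root. The root is the \emph{first} information set at which $IB$ fails to be rational. Our proof rests on the fact that at a first failure, a better strategy can always be found among the survivors.

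\section{Dynamic Games with Unawareness\label{model}}

We use the model of Heifetz, Meier, and Schipper (2013), as presented in Schipper (2026). There is a finite set $I$ of players and a family $\mathbf{T}$ of subtrees of a finite game tree, ordered by inclusion $\preceq$. Copies of a node in different trees count as different nodes. At a decision node $n$, each active player $i$ has a nonempty set $A_n^i$ of actions, and each action profile leads to its own immediate successor. Terminal nodes carry payoffs.

An active player $i$ at $n$ has an information set $\pi_i(n)$, which lies in the tree of $n$ or in a less expressive tree. Appendix~\ref{properties} lists the properties of information sets, including perfect recall. Let $H_i$ be the collection of $i$'s information sets. For $h \in H_i$, let $T_h$ be its tree and $A_h$ the action set common to its nodes. For $g,h \in H_i$ we write $g \rightsquigarrow h$, and call $g$ a \emph{predecessor} of $h$ and $h$ a \emph{successor} of $g$, if $T_g = T_h$ and every node of $h$ has a proper ancestor in $g$.

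Write $T \rightarrowtail T'$ if some player's information set at some node of $T$ lies in $T'$. The \emph{$T$-partial game} consists of $T$ and all trees obtained from it by following such arrows. For the modeler's tree $T_1$, it is the whole game. Let $H_i^T$ be the collection of $i$'s information sets in the $T$-partial game.

A strategy of player $i$ is an element $s$ of $S_i = \prod_{h \in H_i} A_h$. At a node $n$ it takes the action $s(\pi_i(n))$. A strategy profile thus determines a path in every tree, and it \emph{reaches} $h$ if its path in $T_h$ meets $h$. A strategy, or a profile of opponents' strategies, \emph{allows for} $h$ if it is part of a profile that reaches $h$. Let $S_i(h)$ be the set of $i$'s strategies that allow for $h$.

The \emph{continuation} of $s$ at $h$ consists of its actions at $h$ and at the successors of $h$. An \emph{$h$-replacement} of $s$ is a strategy that differs from $s$ at most in this continuation.

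\subsection{Associated Generalized Normal Form}

The restriction $s^T$ of $s \in S_i$ to $H_i^T$ is a \emph{$T$-partial strategy}. A superscript $T$ on a set of strategies denotes the set of their restrictions. The path in $T$ depends only on $T$-partial strategies. Hence each tree $T$ gives rise to a normal form with strategy sets $S_i^T$ and the payoffs obtained in $T$. The family of these games is the \emph{generalized normal form}. Note that $S_i^{T_1} = S_i$.

For $h \in H_i$, let $E(h) \subseteq S_{-i}^{T_h}$ be the set of opponents' $T_h$-partial profiles that allow for $h$. The \emph{normal-form information set} $X(h)$ is the set of $T_h$-partial profiles of all players that reach $h$. For $s \in S_i$ and $\mu \in \Delta(S_{-i}^{T_h})$, let $u_h(s,\mu)$ be player $i$'s expected payoff in $T_h$.

\section{Strong Rationalizability and Iterated Conditional Strict Dominance\label{strong}}

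A \emph{belief system} $b$ of player $i$ assigns a belief $b(h) \in \Delta(E(h))$ to each $h \in H_i$, in such a way that
\[
b(h) = b(g)(\,\cdot \mid E(h)) \quad \text{whenever } g \rightsquigarrow h \text{ and } b(g)(E(h)) > 0.
\]
This definition presupposes that every $E(h)$ is nonempty, as we do throughout.\footnote{If some information sets cannot be reached, one may instead require neither beliefs nor rationality there. The proofs then simply skip these sets.} A strategy $s$ is \emph{rational at $h$} for $b$ if it does not allow for $h$, or if no $h$-replacement $s'$ of $s$ has $u_h(s',b(h)) > u_h(s,b(h))$. We say that $b$ \emph{justifies} $s$ if $s$ is rational for $b$ at every $h \in H_i$.

\begin{defin}[Strong Rationalizability]
Let $S_i^0 = S_i$, and let $B_i^1$ be the set of all belief systems of player $i$. For $k \geq 1$, let
\begin{align*}
S_i^k &= \{ s \in S_i : \text{some } b \in B_i^k \text{ justifies } s \}, \\
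B_i^{k+1} &= \{ b \in B_i^k : b(h)(S_{-i}^{k,T_h}) = 1 \text{ for all } h \in H_i \text{ with } S_{-i}^{k,T_h} \cap E(h) \neq \emptyset \}.
\end{align*}
The strongly rationalizable strategies are those in $S_i^\infty = \bigcap_k S_i^k$.
\end{defin}

The sets $B_i^k$ decrease with $k$, and hence so do the sets $S_i^k$.

Let $Y_i \times Y_{-i}$ be a set of profiles in one of the normal forms. A partial strategy $x$ is \emph{strictly dominated} in this set if $x \in Y_i$, $Y_{-i} \neq \emptyset$, and some mixture over $Y_i$ pays strictly more than $x$ against every element of $Y_{-i}$.

\begin{defin}[Iterated Conditional Strict Dominance]\label{icsd}
Let $U_i^{0,T} = S_i^T$. For $k \geq 0$, let $U_i^{k+1,T}$ consist of those $x \in U_i^{k,T}$ such that, for every $h \in H_i^T$, the restriction $x^{T_h}$ is not strictly dominated in
\[
X(h) \cap \prod_{j \in I} U_j^{k,T_h}.
\]
\end{defin}

Thus dominance in a less expressive normal form also causes elimination in the more expressive ones. In Schipper's notation, $U_i^{k,T}$ is $U_i^k(\mathbf{S}) \cap S_i^T$, and his Theorem 1 is the case $T = T_1$ of the following result.

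\begin{theo}\label{main}
In every finite dynamic game with unawareness (with the properties listed in Appendix~\ref{properties}), $U_i^{k,T} = S_i^{k,T}$ for all $i \in I$, $T \in \mathbf{T}$, and $k \geq 0$. In particular, $U_i^{k,T_1} = S_i^k$ for all $k$, and $\bigcap_k U_i^{k,T_1} = S_i^\infty$.
\end{theo}

Appendix~\ref{proofs} gives the proof.

\bigskip
\noindent\textbf{Example (Continued)} Start the pass from $IB$ at the second level, where Rowena must expect $S$. At the root, $IB$ is improved to, say, $OB$. At $h$, her belief is obtained by conditioning and the strategy is left alone. The resulting belief system justifies $OB$, so $OB$ is rationalizable at level 2 and hence at level 1. The pass has thus found a first-round survivor that beats $IB$, and the information set at which it does so. \hfill $\Box$

\section{Prudent Rationalizability and Iterated Conditional Weak Dominance\label{prudent}}

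\begin{defin}[Prudent Rationalizability]
Let $\bar S_i^0 = S_i$. For $k \geq 0$, let $\bar B_i^{k+1}$ be the set of belief systems $b$ such that $b(h)$ has support $\bar S_{-i}^{k,T_h} \cap E(h)$ whenever this set is nonempty. Let $\bar S_i^{k+1}$ be the set of strategies in $\bar S_i^k$ that are justified by some $b \in \bar B_i^{k+1}$.
\end{defin}

\emph{Weak dominance} is defined like strict dominance, except that the mixture must pay at least as much against every element of $Y_{-i}$ and strictly more against some. Let $W_i^{k,T}$ be the sets obtained from Definition~\ref{icsd} with weak in place of strict dominance. Theorem 2 of Schipper (2026) is the case $T = T_1$ of the next result.

\begin{theo}\label{weak}
In every game as in Theorem~\ref{main}, $W_i^{k,T} = \bar S_i^{k,T}$ for all $i \in I$, $T \in \mathbf{T}$, and $k \geq 0$. In particular, $\bigcap_k W_i^{k,T_1} = \bigcap_k \bar S_i^k$.
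\end{theo}

The sets $\bar B_i^k$ need not be nested, so the outcome of the pass is no longer automatically a survivor. The proof therefore adds a perturbation argument, of the kind familiar from iterated admissibility, which lets us choose each improvement among the survivors.

\appendix

\section{Properties of Information Sets\label{properties}}

Information sets are nonempty, and each is reached by some strategy profile. For every node $n$ of a tree $T$ and every player $i$ active at $n$, the following properties hold.
\begin{itemize}
\item[U0] The set $\pi_i(n)$ lies in a single tree $T'$, and $T' \preceq T$.
\item[I1] If $\pi_i(n)$ lies in $T$, it contains $n$.
\item[I2] At every node of $\pi_i(n)$, player $i$'s information set is $\pi_i(n)$.
\item[I3] If $i$ is active at a descendant $m$ of a node of $\pi_i(n)$, then $\pi_i(m)$ lies in the same tree as $\pi_i(n)$.
\item[I4] Player $i$'s actions at any node of $\pi_i(n)$ are available to her at $n$.
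\item[I5] At nodes of $T$ with the same action set for $i$, she has the same information set.
\item[I6] Suppose $i$ takes action $a$ at a proper ancestor $m$ of $n$ on the way to $n$. Then each $n' \in \pi_i(n)$ has a proper ancestor $m'$ with $\pi_i(m') = \pi_i(m)$ at which she takes $a$ on the way to $n'$.
\end{itemize}
Properties I1--I6 and the first half of U0 form the list in Schipper (2026, Appendix A). The second half of U0 is stated there in words (Sections 1--3), and formally, as confined awareness, in Schipper (2017). Theorem~\ref{main} is false without it.\footnote{Take two incomparable trees. In $T_1$, Rowena chooses $c$ or $d$; after $c$, she chooses $x$ or $y$ while Colin chooses $p$ or $q$. In $T'$, she chooses $x$ or $y$; after $y$, she chooses $c$ or $d$. Let $h$ and $g$ consist of the second decision node of $T_1$ and of $T'$, respectively. Rowena's information set is $h$ at both choices between $x$ and $y$, and $g$ at both choices between $c$ and $d$. Colin's is $h$. Then I1--I6 hold. In $T_1$, Rowena gets 1 after $(x,p)$ and $(y,q)$, and Colin gets 1 after $q$. In $T'$, Rowena gets 1 after $d$. All other payoffs are 0. Both procedures first remove $cy$ and $p$. Now $cx$ is not rationalizable at level 2. But it excludes $g$ and is the only survivor that allows for $h$, so it is not conditionally dominated.}

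We record the usual consequences of perfect recall in the form they take here.

\begin{lem}\label{recall}
Let $h \in H_i$.
\begin{itemize}
\item[(a)] The predecessors of $h$ are totally ordered. If $g \rightsquigarrow h$, then $S_i(h) \subseteq S_i(g)$ and $E(h) \subseteq E(g)$.
\item[(b)] $X(h) = S_i(h)^{T_h} \times E(h)$. Whether $s \in S_i$ allows for $h$ depends only on its actions at predecessors of $h$ and at information sets in trees $T' \neq T_h$ with $T_h \rightarrowtail T'$.
\item[(c)] Against a profile in $E(h)$, the path in $T_h$ depends on $s \in S_i(h)$ only through its continuation at $h$. Against a profile outside $E(h)$, it does not depend on this continuation.
\end{itemize}
\end{lem}

\noindent\textbf{Proof.} First observe:
\begin{itemize}
\item[($*$)] If $g \in H_i$ and $i$ is active at a proper descendant $n$ of a node of $g$, then $g \rightsquigarrow \pi_i(n)$.
\end{itemize}
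Indeed, $\pi_i(n)$ lies in $T_g$ by I3. By I2 and I6, each of its nodes has a proper ancestor $m'$ with $\pi_i(m') = g$, and $m' \in g$ by I1.

(a) Two distinct predecessors are disjoint by I2, and both meet the path to any given node of $h$. So ($*$) orders them. The inclusions hold because every path to $h$ meets $g$.

(b) A profile reaches $n \in h$ exactly when each player takes her actions along the path to $n$. By I2 and I6, the requirements on $i$'s strategy are the same for all $n \in h$. This gives the product structure. The requirements concern the sets $\pi_i(m)$ at proper ancestors $m$ of $n$. Such a set either lies in another tree, or contains $m$ by I1 and precedes $h$ by ($*$).

(c) By the same argument, a profile in $E(h)$ leads to the same node of $h$ with every $s \in S_i(h)$. By ($*$), only the continuation is used from there on. Against a profile outside $E(h)$, the path avoids $h$ and its successors, and by I1 the continuation is used at no other node of $T_h$. \hfill $\Box$

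\bigskip
By (b) and (c), a strategy $s \in S_i(h)$ is rational at $h$ if and only if it maximizes $u_h(\cdot,b(h))$ over $S_i(h)$. Moreover, if $g \rightsquigarrow h$, $\mu \in \Delta(E(g))$, and $s'$ is an $h$-replacement of $s \in S_i(h)$, then (c) gives
\begin{equation}\label{gain}
u_g(s',\mu) - u_g(s,\mu) = \mu(E(h)) \, \big[ u_h(s',\mu(\cdot \mid E(h))) - u_h(s,\mu(\cdot \mid E(h))) \big],
\end{equation}
where the right side is read as zero if $\mu(E(h)) = 0$.

\section{Proofs\label{proofs}}

We use one outside result, a form of the minimax theorem for finite matrices. It is Lemmas 3 and 4 of Pearce (1984), with the opponents treated as one player. Theorem~\ref{main} needs only the first statement.

\begin{lem}[Pearce]\label{pearce}
Let $x \in Y_i$ and $Y_{-i} \neq \emptyset$. Then $x$ is not strictly dominated in $Y_i \times Y_{-i}$ if and only if it is best in $Y_i$ against some $\mu \in \Delta(Y_{-i})$. It is not weakly dominated if and only if it is best in $Y_i$ against some $\mu$ with support $Y_{-i}$.
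\end{lem}

\subsection*{Proof of Theorem~\ref{main}}

The case $k = 0$ holds by definition. Assume the claim for $k$, for all players and trees, and fix $i$ and $T$.

List the trees of the $T$-partial game by increasing size, and then the remaining trees by increasing size. List $H_i$ tree by tree, and within a tree depth-first along $\rightsquigarrow$, so that each information set is directly followed by its successors. Then $H_i^T$ is an initial segment of the list. By U0 and Lemma~\ref{recall}(b),
\begin{itemize}
\item[(L)] whether a strategy allows for $h$ depends only on its actions at sets listed before $h$.
\end{itemize}

The sets $E^m(h) = S_{-i}^{m,T_h} \cap E(h)$ decrease with $m$. Call a belief at $h$ \emph{eligible} if it gives probability one to each nonempty $E^m(h)$ with $0 \leq m \leq k$. Eligible beliefs exist at every $h$, and $B_i^{k+1}$ is the set of belief systems all of whose beliefs are eligible.

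\medskip
\noindent\textbf{Step 1: What survival means.} We claim that $U_i^{k+1,T}$ consists of the restrictions $s^T$ of those $s \in S_i^k$ that satisfy the following condition:
\begin{itemize}
\item[(C)] At each $h \in H_i^T$ that it allows for, $s$ is best in $S_i^k \cap S_i(h)$ against some eligible belief $\mu_h$.
\end{itemize}
By the induction hypothesis and Lemma~\ref{recall}(b), $U_i^{k,T} = S_i^{k,T}$, and dominance at $h$ is tested in $(S_i^k \cap S_i(h))^{T_h} \times E^k(h)$. If $E^k(h) \neq \emptyset$, the eligible beliefs are those in $\Delta(E^k(h))$, and Lemma~\ref{pearce} applies. If $E^k(h) = \emptyset$, nothing is dominated at $h$. In that case (C) also holds at $h$: we have $k \geq 1$, and any system in $B_i^k$ that justifies $s$ has an eligible belief at $h$. This proves the claim.

Every $s \in S_i^{k+1}$ lies in $S_i^k$ and satisfies (C), so $S_i^{k+1,T} \subseteq U_i^{k+1,T}$. For the converse, let $s \in S_i^k$ satisfy (C). Take the beliefs $\mu_h$ that (C) provides, and arbitrary eligible beliefs $\mu_h$ at all other $h \in H_i$. We construct $t \in S_i^{k+1}$ with $t^T = s^T$.

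\medskip
\noindent\textbf{Step 2: The pass.} Start with $t = s$ and go through the list. At $h$, do one of the following.
\begin{itemize}
\item \emph{Update.} If $b(g)(E(h)) > 0$ for some predecessor $g$ of $h$, put $b(h) = b(g)(\cdot \mid E(h))$.
\item \emph{Restart.} Otherwise put $b(h) = \mu_h$. If $t$ is not rational at $h$, change it to an $h$-replacement that is best against $\mu_h$.
\end{itemize}
The choice of $g$ in an update does not matter: if two predecessors qualify, the later one's belief is a conditional of the earlier one's. Hence $b$ is a belief system. Updates preserve eligibility, because $E^m(h) = E^m(g) \cap E(h)$. So $b \in B_i^{k+1}$.

We check that after each step, $t$ is rational at all sets visited so far. An update leaves $t$ unchanged. If $t$ were not rational at $h$, then by (\ref{gain}) it would not be rational at $g$ either.

A restart makes $t$ rational at $h$. Suppose it changes $t$, and let $g$ be an earlier set. By (L), the change does not affect whether $t$ allows for $g$. If $t$ does allow for $g$, the change does not affect $u_g(t,b(g))$ either. For $g \rightsquigarrow h$, this follows from (\ref{gain}), since $b(g)(E(h)) = 0$. Otherwise neither set precedes the other, so by Lemma~\ref{recall}(a) they have no common successor, and the continuation at $g$ is untouched.

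At the end, therefore, $b$ justifies $t$. Hence $t \in S_i^{k+1} \subseteq S_i^k$.

\medskip
\noindent\textbf{Step 3: Nothing changes on $H_i^T$.} Suppose the pass makes its first change at some $h \in H_i^T$. Then $b(h) = \mu_h$, and $s$ allows for $h$ but is not best in $S_i(h)$ against $\mu_h$. The final strategy $t$ agrees with $s$ before $h$, so it allows for $h$ by (L). Being rational there, it satisfies
\[
u_h(t,\mu_h) > u_h(s,\mu_h).
\]
Since $t \in S_i^k \cap S_i(h)$, this contradicts (C). Thus all changes occur after the initial segment $H_i^T$, and $s^T = t^T \in S_i^{k+1,T}$. \hfill $\Box$

\subsection*{Proof of Theorem~\ref{weak}}

Now let $E^k(h) = \bar S_{-i}^{k,T_h} \cap E(h)$. We prove the theorem by induction on $k$, together with the following statement for every player $i$ and every list as above:
\begin{itemize}
\item[(Q$_k$)] If $h$ has no predecessor, $s \in \bar S_i^k \cap S_i(h)$, and $\mu \in \Delta(E^k(h))$, then some strategy in $\bar S_i^k$ agrees with $s$ before $h$ and is best in $S_i(h)$ against $\mu$.
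\end{itemize}
For $k = 0$, the equality holds by definition, and a best $h$-replacement gives (Q$_0$). Assume both statements for $k$.

\medskip
\noindent\textbf{The pass.} Take $s \in \bar S_i^k$ and, wherever $E^k(h) \neq \emptyset$, a belief $\mu_h$ with support $E^k(h)$. Run the pass from $t = s$, with restarts modified so that $t$ stays in $\bar S_i^k$. Updates are as before, and they preserve the support requirement in the definition of $\bar B_i^{k+1}$.

At a restart with $E^k(h) = \emptyset$ we have $k \geq 1$. Keep $t$, and take $b(h)$ from any belief system that justifies it. At a restart with $E^k(h) \neq \emptyset$, the set $h$ has no predecessor, since a predecessor's belief would give $E^k(h)$ positive probability. Put $b(h) = \mu_h$, and if $t$ is not rational at $h$, change it to the strategy given by (Q$_k$). Every earlier set has all its successors listed before $h$, so rationality at earlier sets is preserved. The pass therefore ends with $b \in \bar B_i^{k+1}$ and $t \in \bar S_i^{k+1}$.

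\medskip
\noindent\textbf{The equality for $k+1$.} By the induction hypothesis and Lemma~\ref{pearce}, $W_i^{k+1,T}$ consists of the restrictions of those $s \in \bar S_i^k$ with the following property: at each $h \in H_i^T$ with $s \in S_i(h)$ and $E^k(h) \neq \emptyset$, the strategy $s$ is best in $\bar S_i^k \cap S_i(h)$ against some $\mu_h$ with support $E^k(h)$. Every member of $\bar S_i^{k+1}$ has this property. Conversely, given such an $s$, run the pass with these beliefs, choosing the remaining $\mu_h$ arbitrarily with the required supports. The argument of Step 3 gives $s^T = t^T \in \bar S_i^{k+1,T}$.

\medskip
\noindent\textbf{The statement (Q$_{k+1}$).} Let $h$, $s$, and $\mu$ be as in (Q$_{k+1}$), and let $b^* \in \bar B_i^{k+1}$ justify $s$. Put $\mu_g = b^*(g)$ for $g \neq h$, and $\mu_h = (1-\varepsilon)\mu + \varepsilon b^*(h)$, which has support $E^k(h)$. By finiteness, we can take $\varepsilon \in (0,1)$ so small that every best reply in $S_i(h)$ to $\mu_h$ is also one to $\mu$. The pass from $s$ makes no change before $h$, because $b^*$ justifies $s$. Its outcome $t \in \bar S_i^{k+1}$ thus agrees with $s$ before $h$ and allows for $h$. It is best in $S_i(h)$ against $b(h) = \mu_h$, and hence against $\mu$. \hfill $\Box$

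\end{document}
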